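# The Kaplan–Meier transformation preserves the consistency of every linear regression estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y$ be a survival time, $X$ a vector of covariates, and $C$ a censoring time which is independent of $(X,Y)$ and has a continuous distribution. A standard way to estimate $\mathbf E\{Y|X=x\}$ from right censored data is to replace the censored responses by zero, to divide the others by the Kaplan–Meier estimate of the survival function of $C$, and to apply an estimate designed for uncensored data. Kohler, Máthé and Pintér showed that this preserves strong consistency for local averages with nonnegative weights of sum at most one. We ask whether consistency for uncensored data is enough by itself.

For estimates which are linear in the responses the answer is yes, both almost surely and in probability, with no condition on the weights. Boundedness of $Y$ and the usual support condition can be replaced by a moment condition. For nonlinear estimates the answer is no. However, under the support condition, an arbitrarily small random perturbation of the Kaplan–Meier weights makes the transformed sample contiguous to an i.i.d. sample. Every estimate then keeps its consistency and its rate of convergence in probability.

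*AMS classification:* Primary 62G08; secondary 62G20, 62N01.

*Key words and phrases:* censored data, Kaplan–Meier estimator, linear estimates, universal consistency, random signs, contiguity.

## 1 Introduction

Consider an $\mathbb R^d$-valued covariate $X$ with an arbitrary distribution $\mu$ and a nonnegative integrable response $Y$. Prediction of $Y$ from $X$ leads to the problem of estimating the regression function $m(x)=\mathbf E\{Y|X=x\}$, with the error integrated with respect to $\mu$. For i.i.d. observations of $(X,Y)$, many estimates are known to be consistent without assumptions on $\mu$ or on the smoothness of $m$; see Stone (1977) and Györfi, Kohler, Krzyżak and Walk (2002).

If $Y$ is a survival time, it is often observed only up to a censoring time. Let $(X,Y,C),(X_1,Y_1,C_1),\dots$ be i.i.d. with values in $\mathbb R^d\times\mathbb R_+\times\mathbb R_+$. The data are
$$(X_i,Z_i,\delta_i),\qquad Z_i=\min\{Y_i,C_i\},\quad \delta_i=I_{[Y_i\le C_i]}\qquad(i=1,\dots,n).$$
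Koul, Susarla and Van Ryzin (1981) proposed to treat $\delta_iZ_i/G_n(Z_i)$ as uncensored responses, where $G_n$ estimates the survival function of $C$. These responses are dependent and change with $n$, so theorems for uncensored data do not apply to them.

Consistency has therefore mostly been proved for one estimate at a time. Examples are Carbonez, Györfi and van der Meulen (1995) for partitioning estimates, Brunel and Comte (2006) for least squares estimates, and Guessoum and Ould-Saïd (2008) for kernel estimates. For related results see Stute (1993) on weighted means and Ausset, Clémençon and Portier (2022) on weighted empirical risk minimization. General results on regression with estimated responses are given by Kennedy (2023) and, for censoring which may depend on the covariates, by Sandqvist (2024). They use sample splitting and stability conditions on the estimate. For linear estimates, Kennedy bounds the remaining bias term through the sum of the absolute weights.

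The closest result is Theorem 1 of Kohler, Máthé and Pintér (2002). It starts from an unspecified linear estimate which is strongly consistent for all bounded uncensored responses, and concludes that a truncated version is strongly consistent for censored data. It needs two kinds of additional assumptions. The weights must be nonnegative with sum at most one. Also $Y$ must be bounded, and $C$ must exceed the upper endpoint of $Y$ with positive probability.

The form of that theorem suggests a question which we have not found in the literature: *is consistency for uncensored data enough by itself?* We give the following answer.

* For linear estimates it is enough (Theorems 1 and 2). The weights may have any signs and any size, and no sample splitting or truncation is needed. If the estimate is consistent for unbounded responses, the assumptions on the supports can be replaced by a moment condition.
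* For nonlinear estimates it is not enough (Theorem 4). After an arbitrarily small random perturbation of the Kaplan–Meier weights it becomes enough for convergence in probability, including rates (Theorem 3), but still not for almost sure convergence.

Section 2 introduces linear estimates, and Section 3 explains the ideas. The results are stated in Section 4 and proved in Section 5. The appendix collects the standard facts used in the proofs.

## 2 Linear estimates for uncensored data

An estimate is *linear* if it has the form
$$\sum_{i=1}^nW_{n,i}(x)Y_i, \tag{1}$$
where $W_{n,i}(x)=W_{n,i}(x,X_1,\dots,X_n)$ are arbitrary real-valued measurable functions. Besides local averages, this class contains local polynomial estimates, orthogonal series estimates, least squares estimates over linear spaces, smoothing splines and kernel ridge regression. All of these have signed weights in general.

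Let $1\le p\le\infty$, and let $\Phi$ be one of the functions
$$\Phi(u)=u^q\quad(1\le q\le p,\ q<\infty),\qquad \Phi(u)=\min\{u^2,1\}.$$
The second choice is meant for estimates which are consistent in $L_2$ only after truncation.

**Definition 1** *The weights are strongly (weakly) $(p,\Phi)$-consistent for $\mu$ if*
$$\int\Phi\Big(\Big|\sum_{i=1}^nW_{n,i}(x)Y_i'-\mathbf E\{Y_1'|X_1=x\}\Big|\Big)\mu(dx)\to0 \tag{2}$$
*almost surely (in probability) for every i.i.d. sequence $(X_i,Y'_i)$ such that $X_1$ has distribution $\mu$ and $Y_1'$ is a real random variable in $L_p$.*

The consistency assumption of Kohler, Máthé and Pintér is the strong version with $p=\infty$ and $\Phi(u)=u^2$, for all $\mu$.

## 3 Basic ideas

### 3.1 Transformation of the responses

Put $F(t)=\mathbf P\{Y>t\}$, $G(t)=\mathbf P\{C>t\}$ and $T_F=\sup\{t:F(t)>0\}$. Our standing assumption is
$$C\text{ is independent of }(X,Y),\quad G\text{ is continuous},\quad G(Y)>0\ \text{a.s.},\quad \mathbf EY<\infty. \tag{3}$$
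Some results use the support condition
$$T_F<\infty\quad\text{and}\quad G(T_F)>0. \tag{4}$$
Under (3), the i.i.d. variables $U_i=\delta_iZ_i/G(Z_i)$ satisfy
$$\mathbf E\{U_i|X_i\}=m(X_i),\qquad \mathbf EU_i^p=\mathbf E\{Y^p/G(Y)^{p-1}\}\quad(p<\infty). \tag{5}$$
So if $G$ were known, we could use $\bar m_n(x)=\sum_iW_{n,i}(x)U_i$.

### 3.2 The Kaplan–Meier estimator

Let $R_n(t)=\#\{i\le n:Z_i\ge t\}$, and call $R_n(Z_j)$ the *rank* of $Z_j$. Since $G$ is continuous, almost surely no censored observation is tied with another observation. The estimator of Kaplan and Meier (1958) for $G$, with the largest observation treated as uncensored, is
$$G_n(t)=\prod_{j\le n:\ \delta_j=0,\ Z_j\le t,\ R_n(Z_j)\ge2}\Big(1-\frac1{R_n(Z_j)}\Big).$$
The version of (1) for censored data is
$$\hat m_n(x)=\sum_{i=1}^nW_{n,i}(x)\hat U_{n,i},\qquad \hat U_{n,i}=\frac{\delta_iZ_i}{G_n(Z_i)}. \tag{6}$$

### 3.3 Consistency as a bound on the weights

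The usual argument bounds $|\hat m_n-\bar m_n|$ by a multiple of
$$\sum_i|W_{n,i}(x)|\cdot\sup_{t\le T_F}|G_n(t)-G(t)|.$$
This cannot work for general weights. Adding $(-1)^i/(\sqrt n\log n)$ to the weights of a local average preserves strong consistency for bounded responses, and makes the first factor of order $\sqrt n/\log n$. The second factor is at least $(G(\max_iZ_i)-G(T_F))/2$, which can tend to zero arbitrarily slowly under (4).

Instead we apply (2) to artificial responses. They carry one random sign for each observation and one for each member of a fixed family of time intervals. Consistency forces the sum of the squared coefficients of these signs to tend to zero. By the Cauchy–Schwarz inequality, this controls every perturbation whose coefficients are bounded in $\ell_2$, however it depends on the data. We then show that the Kaplan–Meier error is such a perturbation.

Using random signs to turn a convergence assumption into an inequality is a classical device, see Stein (1961). Stone (1977) also derived conditions on the weights from consistency for artificial responses. The reverse martingale argument in Lemma 1 follows Stute and Wang (1993) and Gill (1994).

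## 4 Main results

### 4.1 Linear estimates

**Theorem 1** *Assume (3), and let the weights be strongly $(p,\Phi)$-consistent for $\mu$. If $p=\infty$, assume (4). If $p<\infty$, assume*
$$\mathbf E\{Y^p/G(Y)^{p-1+\eta}\}<\infty \tag{7}$$
*for some $\eta>0$. Then*
$$\int\Phi(|\hat m_n(x)-m(x)|)\,\mu(dx)\to0\quad(n\to\infty)\quad a.s. \tag{8}$$

The next corollary contains Theorem 1 of Kohler, Máthé and Pintér, without its conditions on the weights. It also applies to truncated least squares estimates over linear spaces (Györfi et al. (2002), Chapter 10) and to truncated smoothing splines (Kohler and Krzyżak (2001)), for any choice of parameters that gives consistency without censoring.

**Corollary 1** *Assume (3) and (4). Let $L_n\in(0,\infty]$ tend to infinity. Suppose that (1), truncated to $[-L_n,L_n]$, is strongly consistent in $L_2(\mu)$ for all bounded responses. Then $\hat m_n$, truncated to $[0,\max_{i\le n}Z_i]$, converges to $m$ in $L_2(\mu)$ almost surely.*

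**Example.** Suppose that $\|X-x\|$ is absolutely continuous for every $x$. By Devroye, Györfi, Krzyżak and Lugosi (1994), the $k_n$-nearest neighbor weights with $k_n/\log n\to\infty$ and $k_n/n\to0$ are strongly consistent with $p=1$ and $\Phi(u)=u$. Hence (6) is strongly consistent in $L_1(\mu)$ when $Y$ and $C$ are exponentially distributed with arbitrary rates. Here both parts of (4) fail.

For convergence in probability, it suffices that $U_1$ belongs to the class of responses for which consistency is assumed.

**Theorem 2** *(a) Assume (3), and let the weights be weakly $(p,\Phi)$-consistent for $\mu$. Assume (4) if $p=\infty$, and (7) with $\eta=0$ if $p<\infty$. Then the convergence in (8) holds in probability.*

*(b) Assume (3) and $\mathbf E\{Y^2/G(Y)\}=\infty$. Let $X$ be uniform on $[0,1]$ and independent of $(Y,C)$, and let $\Phi(u)=u^2$. Then there is a partitioning estimate with weakly $(2,\Phi)$-consistent weights for which the convergence in (8) fails in probability.*

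Thus the moment condition is sharp for $p=2$. For $p=1$ it requires nothing beyond (3). We do not know whether $\eta=0$ is also admissible in Theorem 1 when (4) fails.

### 4.2 Arbitrary estimates

Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d. and independent of the data, with $\mathbf Ee^\zeta=1$. Let $\hat P_n$ and $P_n$ be the distributions of the weighted samples
$$\Big(X_i,Z_i,\delta_i,\frac{\delta_ie^{\zeta_i}}{G_n(Z_i)}\Big)_{i\le n}\quad\text{and}\quad\Big(X_i,Z_i,\delta_i,\frac{\delta_ie^{\zeta_i}}{G(Z_i)}\Big)_{i\le n}.$$
The first sample can be generated from the data, and the second is i.i.d. Call $\zeta$ *regular* if it has a density $g^2$, where $g\ge0$ is absolutely continuous and $g'\in L_2(\mathbb R)$. A regular $\zeta$ can be concentrated on an arbitrarily short interval.

**Theorem 3** *Assume (3) and (4). There is an absolute constant $c$ such that the following holds.*

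*(a) For all $n\ge2$,*
$$\mathbf E\sum_{i=1}^n\delta_i\Big(\log\frac{G_n(Z_i)}{G(Z_i)}\Big)^2\le c\log\frac1{G(T_F)}.$$

*(b) If $\zeta$ is normal with variance $\sigma^2>0$, then for all $n\ge2$ both Kullback–Leibler divergences between $\hat P_n$ and $P_n$ are at most $c\,\sigma^{-2}\log(1/G(T_F))$.*

*(c) If $\zeta$ is regular, then $(\hat P_n)$ and $(P_n)$ are mutually contiguous: $\hat P_n(A_n)\to0$ if and only if $P_n(A_n)\to0$.*

The sum in (a) is not divided by $n$. The bounds in (a) and (b) depend on the distribution only through $G(T_F)$. Part (c) applies to every procedure based on the weighted sample, including those that minimize a weighted empirical risk. For transformed responses it gives the following.

**Corollary 2** *Assume (3) and (4), and let $\zeta$ be regular. Let $m_n$ be any regression estimate and let $a_n>0$. Suppose that $a_n^{-1}\int|m_n-m|^2d\mu$ tends to zero in probability, or is bounded in probability, when $m_n$ is computed from the i.i.d. sample $(X_i,U_ie^{\zeta_i})_{i\le n}$. Then the same holds when $m_n$ is computed from $(X_i,\hat U_{n,i}e^{\zeta_i})_{i\le n}$.*

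The pair $(X_1,U_1e^{\zeta_1})$ has design distribution $\mu$ and regression function $m$, and its response is bounded if $\zeta$ is. So any rate in probability proved for bounded responses under conditions on $\mu$ and $m$ carries over to censored data. This includes estimates with data-dependent parameters.

The last theorem shows that linearity cannot be dropped from Theorems 1 and 2, and that Corollary 2 has no almost sure version. Strong universal consistency means here almost sure convergence in $L_2(\mu)$ for all distributions with a square integrable response.

**Theorem 4** *Let $Y=1$ and let $C$ be standard exponential and independent of $X$, so that (3) and (4) hold and $m=1$.*

*(a) There is a strongly universally consistent estimate which, computed from $(X_i,\hat U_{n,i})_{i\le n}$, is almost surely equal to zero for all large $n$.*

*(b) For every $\zeta$ with finite variance there is a strongly universally consistent estimate which, computed from $(X_i,\hat U_{n,i}e^{\zeta_i})_{i\le n}$, is almost surely equal to zero for infinitely many $n$.*

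## 5 Proofs

Throughout, $c$ denotes absolute constants. Put $H(t)=\mathbf P\{Z_1>t\}=F(t)G(t)$ and $\Lambda=-\log G$. We also write $\Lambda$ for the corresponding atomless measure on $\{G>0\}$. Then
$$\mathbf P\{Z_1\in dt,\ \delta_1=0\}=H(t)\,d\Lambda(t). \tag{9}$$
For $0<v\le1$ let $Q(v)=\inf\{t\ge0:H(t)\le v\}$. For $t\geq 0$ we have
$$t<Q(v)\iff v<H(t),\qquad\text{and}\qquad G(Q(v))\ge\mathbf P\{Z_1\ge Q(v)\}\ge v. \tag{10}$$
Given the data, draw $V_i$ independently and uniformly from $[H(Z_i),H(Z_i-)]$. Then the $(X_i,Z_i,\delta_i,V_i)$ are i.i.d., $V_i$ is uniform on $(0,1)$, and $Z_i=Q(V_i)$ a.s.

Set $D_n(t)=\log(G(t)/G_n(t))$. Then $D_n(0)=0$ a.s. and $\hat U_{n,i}=U_ie^{D_n(Z_i)}$. For $0\le a\le b$ with $G(b)>0$ define
$$\Lambda_n(a,b]=\sum_{j\le n}\frac{I_{[\delta_j=0,\,a<Z_j\le b]}}{R_n(Z_j)},\qquad K_n(a,b]=\sum_{j\le n}\frac{I_{[\delta_j=0,\,a<Z_j\le b]}}{R_n(Z_j)^2},$$
$$\Delta_n(a,b)=|\Lambda_n(a,b]-\Lambda(a,b]|+K_n(a,b].$$
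Let $\Delta_n^{(i)}$ be the same quantity for the sequence from which observation $i$ has been deleted. We claim that
$$|D_n(b)-D_n(a)|\le\Delta_n(a,b),\qquad \delta_i|D_n(b)-D_n(a)|\le\Delta^{(i)}_{n-1}(a,b)\quad(i\le n). \tag{11}$$
Indeed, consider a censored observation with rank $R$ in the sample used on the right-hand side. Its rank in the full sample is $R$ or $R+1$. So its contribution to $-\log G_n$ is $-\log(1-1/R)$ with $R\ge2$, or $0$ with $R=1$, or $\log(1+1/R)$. Each of these differs from $1/R$ by at most $1/R^2$.

### 5.1 Two lemmas on the Kaplan–Meier estimator

**Lemma 1** *For $N\in\mathbb N$, $0<v\le1$ and $0\le a\le b\le Q(v)$,*
$$\mathbf E\max_{N\le n\le2N}\Delta_n(a,b)^2\le c\max\{1,(Nv)^{-1/2}\}\int_a^b\frac{d\Lambda(t)}{1+NH(t)}.$$

**Proof.** We suppress the interval $(a,b]$ and denote the integral by $J$.

*Step 1.* Let $K^*=\max_{N\le n\le2N}K_n$. The censored observations have distinct ranks, so $K^*\le\sum_{R\geq1} R^{-2}<2$. Moreover,
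$$K^*\le\sum_{j\le2N}I_{[\delta_j=0,\,a<Z_j\le b]}\big(1+\#\{i\le N:i\ne j,\ Z_i>Z_j\}\big)^{-2}.$$
Conditioning on observation $j$ and using (9) and Lemma 5, we get
$$\mathbf E(K^*)^2\le2\,\mathbf EK^*\le4N\int_a^bH\min\Big\{1,\frac2{(NH)^2}\Big\}d\Lambda\le cJ. \tag{12}$$

*Step 2.* Let $\mathcal S_n$ be generated by the unordered collection of the first $n$ pairs $(Z_i,\delta_i)$ and by all later pairs. Then $\mathbf E\{\Lambda_{n-1}|\mathcal S_n\}$ is the average over the $n$ ways of deleting one observation. A censored observation of rank $R\ge2$ receives the average weight
$$\frac1n\Big(0+\frac{R-1}{R-1}+\frac{n-R}R\Big)=\frac1R,$$
and one of rank $1$ receives $1-1/n$. Hence
$$\mathbf E\{\Lambda_{n-1}|\mathcal S_n\}=\Lambda_n-\xi_n/n,$$
where $\xi_n$ indicates that the largest of the first $n$ observations is censored and lies in $(a,b]$. Note that $\xi_n\le K_n$. It follows that
$$M_n=\Lambda_n-\Lambda+\sum_{k=n+1}^{2N}\frac{\xi_k}k\qquad(N\le n\le2N)$$
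is a reverse martingale, and that the last sum is at most $K^*$. Since $\Delta_n\le|M_n|+2K^*$, Doob's inequality gives
$$\mathbf E\max_{N\le n\le2N}\Delta_n^2\le c\,\mathbf E(\Lambda_N-\Lambda)^2+c\,\mathbf E(K^*)^2. \tag{13}$$

*Step 3.* By Lemmas 4 and 5,
$$\mathbf E\Big(\Lambda_N-\int_a^bI_{[R_N>0]}d\Lambda\Big)^2\le\int_a^b\mathbf E\frac2{1+R_N(t)}\,d\Lambda(t)\le cJ.$$
For $t<b$ we have $v\le\mathbf P\{Z_1\ge b\}\le F(t)G(b)$. Therefore
$$\Lambda(t,b]=\log\frac{G(t)}{G(b)}\le\log\frac{H(t)}v\le\Big(\frac{H(t)}v\Big)^{1/2}.$$
As $R_N$ is nonincreasing,
$$\begin{aligned}\mathbf E\Big(\int_a^bI_{[R_N=0]}d\Lambda\Big)^2&=2\int_a^b\mathbf P\{R_N(t)=0\}\,\Lambda(t,b]\,d\Lambda(t)\\&\le\frac2{\sqrt{Nv}}\int_a^be^{-NH}\sqrt{NH}\,d\Lambda\le\frac{cJ}{\sqrt{Nv}}.\end{aligned}$$
Together with (12) and (13) this proves the lemma. $\square$

Next we approximate $D_n$ by a step function. For $s,r\in\mathbb N_0$ let $\mathcal I_{s,r}$ be the partition of $(2^{-s-1},2^{-s}]$ into $2^r$ left-open intervals of equal length, and let $\mathcal I=\bigcup_{s,r}\mathcal I_{s,r}$. For $A\in\mathcal I_{s,r}$ put $r(A)=r$, let $v_A$ be the right endpoint of $A$, and put $y_A=Q(v_A)$. For $l\in\mathbb N_0$, the family
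$$\mathcal P_l=\bigcup_{s=0}^{l-1}\mathcal I_{s,\lfloor(l-s)/3\rfloor}$$
is a partition of $(2^{-l},1]$. Define $\pi_l(v)=y_A$ for $v\in A\in\mathcal P_l$, and $\pi_l(v)=0$ for $v\le2^{-l}$. In both cases $\pi_l(v)\le Q(v)$.

Let $\beta\ge1$ be a nondecreasing function on $\{G>0\}$. For $2^l<n\le2^{l+1}$ put
$$\Theta_n=\sum_{A\in\mathcal P_l}2^{r(A)}\frac{D_n(y_A)^2}{\beta(y_A)}+\sum_{i=1}^n\delta_i\frac{\big(D_n(Z_i)-D_n(\pi_l(V_i))\big)^2}{\beta(Z_i)}. \tag{14}$$
For $A\in\mathcal P_l$, and for $i\le n$ with $\delta_i=1$, this definition implies
$$|D_n(y_A)|\le\sqrt{\Theta_n\beta(y_A)},\qquad \max\{|D_n(\pi_l(V_i))|,|D_n(Z_i)|\}\le2\sqrt{\Theta_n\beta(Z_i)}. \tag{15}$$

**Lemma 2** *(a) If $\beta=1$, then $\sup_n\mathbf E\Theta_n\le c$.*

*(b) If $\beta=(1+\Lambda)^{3/2}$, then $\Theta_n\to0$ a.s.*

**Proof.** Let $N=2^l$, $u=u(t)=NH(t)$ and $\psi(u)=\min\{u^{1/3},u^{-1/3}\}$. We first show
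$$\mathbf E\max_{N<n\le2N}\Theta_n\le c\int_{\{H>0\}}\frac{\psi(2^lH(t))}{\beta(t)}\,d\Lambda(t). \tag{16}$$

For the first sum in (14), use (11) and Lemma 1 with $a=0$, $b=y_A$ and $v=v_A>1/N$. By (10) and the monotonicity of $\beta$, the expected maximum of this sum is at most
$$c\int\sum_{A\in\mathcal P_l:\ v_A<H(t)}2^{r(A)}\ \frac{d\Lambda(t)}{(1+u)\beta(t)}.$$
Only those $s\le l-1$ with $2^{l-s}<2u$ contribute to the inner sum, and each contributes at most $2^{2(l-s)/3}$. So the inner sum is at most $c\,u^{2/3}I_{[u>1]}$.

For the second sum, use the second inequality in (11), condition on observation $i$ and on $V_i$, and apply Lemma 1 to the remaining sequence. The expected maximum is at most
$$c\int\Big(N\int_0^1\max\{1,(Nv)^{-1/2}\}\,I_{[\pi_l(v)\le t<Q(v)]}\,dv\Big)\frac{d\Lambda(t)}{(1+u)\beta(t)}.$$
By (10), the indicator vanishes unless $v<H(t)$. So the range $v\le1/N$ contributes at most $2\min\{u,1\}^{1/2}$ to the bracket. If $v\in A\in\mathcal P_l$, the indicator requires $v<H(t)\le v_A$. Then $A$ is the interval containing $H(t)$, and $u>1$. With $s$ defined by $2^{-s-1}<H(t)\le2^{-s}$, this interval contributes at most
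$$N|A|=2^{\,l-s-1-\lfloor(l-s)/3\rfloor}\le2^{2(l-s)/3}\le(2u)^{2/3}.$$
Since $(\min\{u,1\}^{1/2}+u^{2/3}I_{[u>1]})/(1+u)\le2\psi(u)$, we obtain (16).

For every $h>0$, the interval $\{t:h<H(t)\le2h\}$ has $\Lambda$-measure at most $\log2$, because $G(t)/G(t')\le H(t)/H(t')$ for $t<t'$. Summing over $h=2^{-s}$ shows that the integral in (16) is at most $c$. This gives (a).

For (b), note that $\sum_l\psi(2^lh)\le c$ for every $h>0$. Hence the sum of (16) over $l$ is at most $c\int(1+\Lambda)^{-3/2}d\Lambda\le2c$. So the maxima in (16) are almost surely summable. $\square$

### 5.2 Proof of Theorem 1 and Theorem 2 (a)

We treat both statements together. For Theorem 1 take $\beta=(1+\Lambda)^{3/2}$, and take $\alpha=\eta/p$ if $p<\infty$ and $\alpha=1$ if $p=\infty$. For Theorem 2 (a) take $\beta=1$ and $\alpha=0$. Put
$$U_i^*=U_iG(Z_i)^{-\alpha},\qquad U_{A,i}=U_iG(y_A)^{-\alpha}I_{[V_i\in A]}\quad(A\in\mathcal I).$$
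The assumptions imply $U^*_1\in L_p$. Since $V_i\in A$ implies $y_A\le Z_i$, we have $0\le U_{A,i}\le U_i^*I_{[V_i\in A]}$. Define
$$B_{n,A}(x)=\sum_{i=1}^nW_{n,i}(x)U_{A,i}-\mathbf E\{U_{A,1}|X_1=x\},$$
$$S_n(x)^2=\sum_{A\in\mathcal I}2^{-r(A)}B_{n,A}(x)^2+\sum_{i=1}^nW_{n,i}(x)^2(U_i^*)^2.$$

**Lemma 3** *If the weights are strongly (weakly) $(p,\Phi)$-consistent for $\mu$, then $\int\Phi(S_n)\,d\mu\to0$ almost surely (in probability).*

**Proof.** Let $\varepsilon_A$ $(A\in\mathcal I)$ and $\varepsilon_i'$ $(i\in\mathbb N)$ be independent symmetric signs, independent of everything else. Put
$$Y_i'=\sum_{A\in\mathcal I}\varepsilon_A2^{-r(A)/2}U_{A,i}+\varepsilon_i'U_i^*.$$
For each $r$, exactly one $A$ with $r(A)=r$ contains $V_i$. So the series converges absolutely and $|Y_i'|\le5U_i^*$.

For every fixed choice of $(\varepsilon_A)$, the pairs $(X_i,Y_i')$ are i.i.d. with $Y_1'\in L_p$. The error of the estimate for these responses is
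$$\Gamma_n(x)=\sum_{A\in\mathcal I}\varepsilon_A2^{-r(A)/2}B_{n,A}(x)+\sum_{i=1}^n\varepsilon_i'W_{n,i}(x)U_i^*.$$
This series converges absolutely for $\mu$-almost all $x$, because $\mathbf EU_1^*<\infty$. In particular $S_n<\infty$ $\mu$-a.e. By (2) and Fubini's theorem, $\int\Phi(2|\Gamma_n|)\,d\mu\to0$ almost surely (in probability) jointly in the data and all the signs.

Let $\mathbf P'$ denote probability with respect to the signs only. Suppose that $\int\Phi(S_n)d\mu>\epsilon$, and choose a set $E$ with $\epsilon<\int_E\Phi(S_n)d\mu<\infty$. We have
$$\int\Phi(2|\Gamma_n|)\,d\mu\ge\int_E\Phi(S_n)I_{[|\Gamma_n|\ge S_n/2]}\,d\mu.$$
The right-hand side is at most $\int_E\Phi(S_n)d\mu$. By Lemma 6 (a), its $\mathbf P'$-mean is at least $3/16$ times this number. So Lemma 6 (b) gives
$$\mathbf P'\Big\{\int\Phi(2|\Gamma_n|)\,d\mu\ge\frac{3\epsilon}{32}\Big\}\ge\frac3{32}\,I_{[\int\Phi(S_n)d\mu>\epsilon]}.$$
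In the strong case the left-hand side tends to zero almost surely, by Fubini's theorem. In the weak case its expectation tends to zero. $\square$

Now let $2^l<n\le2^{l+1}$. Since $D_n(0)=0$, we can write
$$\hat U_{n,i}-U_i=\sum_{A\in\mathcal P_l}a_AU_{A,i}+b_iU_i^* \tag{17}$$
with the data-dependent coefficients
$$a_A=G(y_A)^\alpha\big(e^{D_n(y_A)}-1\big),\qquad b_i=\delta_iG(Z_i)^\alpha\big(e^{D_n(Z_i)}-e^{D_n(\pi_l(V_i))}\big).$$
Fix $\kappa\ge1$. As $G^\alpha=e^{-\alpha\Lambda}$, both choices of $(\alpha,\beta)$ satisfy
$$c_\kappa:=\kappa\sup_{y:\,G(y)>0}G(y)^\alpha\sqrt{\beta(y)}\,e^{2\kappa\sqrt{\beta(y)}}<\infty.$$
On the event $\{\Theta_n\le\kappa^2\}$, the mean value theorem, (14) and (15) yield
$$\sum_{A\in\mathcal P_l}2^{r(A)}a_A^2+\sum_{i=1}^nb_i^2\le(c_\kappa/\kappa)^2\,\Theta_n\le c_\kappa^2. \tag{18}$$
By (17),
$$\hat m_n(x)-\bar m_n(x)=\sum_{A\in\mathcal P_l}a_AB_{n,A}(x)+\sum_{i=1}^nb_iW_{n,i}(x)U_i^*+\sum_{A\in\mathcal P_l}a_A\mathbf E\{U_{A,1}|X_1=x\}.$$
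Apply the Cauchy–Schwarz inequality and (18) to the first two sums. In the third use $|a_A|\le c_\kappa2^{-r(A)/2}$. On $\{\Theta_n\le\kappa^2\}$ we obtain
$$|\hat m_n(x)-\bar m_n(x)|\le c_\kappa\big(S_n(x)+\rho_l(x)\big), \tag{19}$$
where
$$\rho_l(x)=\mathbf E\Big\{U_1^*\sum_{A\in\mathcal P_l}2^{-r(A)/2}I_{[V_1\in A]}\,\Big|\,X_1=x\Big\}.$$
The sum inside this expectation is at most one. For $V_1\in(2^{-s-1},2^{-s}]$ and $l>s$ it equals $2^{-\lfloor(l-s)/3\rfloor/2}$, which tends to zero as $l\to\infty$. By Jensen's inequality and dominated convergence, $\rho_l\to0$ in $L_q(\mu)$ for every finite $q\in[1,p]$. Hence $\int\Phi(\rho_l)d\mu\to0$.

By (19), on $\{\Theta_n\le\kappa^2\}$ the integral in (8) is bounded by a constant, depending only on $c_\kappa$ and $\Phi$, times
$$\int\Phi(|\bar m_n-m|)\,d\mu+\int\Phi(S_n)\,d\mu+\int\Phi(\rho_l)\,d\mu.$$
The first term tends to zero by (2) and (5), and the second by Lemma 3, in the relevant mode of convergence. For Theorem 1, Lemma 2 (b) shows that almost surely $\Theta_n\le1$ for all large $n$. For Theorem 2 (a), Lemma 2 (a) gives $\mathbf P\{\Theta_n>\kappa^2\}\le c/\kappa^2$, and $\kappa$ is arbitrary. $\square$

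**Proof of Corollary 1.** Consider a bounded response. Once $L_n$ exceeds its bound by one, the squared error of the truncated estimate at any point is at least the minimum of one and the squared error of (1). So the weights are strongly $(\infty,\Phi)$-consistent with $\Phi(u)=\min\{u^2,1\}$, and (8) holds. The truncated version of $\hat m_n$ differs from $m$ by at most
$$\min\{|\hat m_n-m|,T_F\}+T_F-\max_{i\le n}Z_i,$$
and $\max_{i\le n}Z_i\to T_F$ a.s. by (4). $\square$

### 5.3 Proof of Theorem 2 (b)

By Lemma 2 (b) and (15), for every $L$ the maximum of $|D_n(Z_i)|$ over those $i\le n$ with $\delta_i=1$ and $\Lambda(Z_i)\le L$ tends to zero a.s. Thus $\Sigma_n=n^{-1}\sum_i\hat U_{n,i}^2$ satisfies
$$\liminf_n\Sigma_n\ge\mathbf E\{U_1^2I_{[\Lambda(Z_1)\le L]}\}\quad a.s.$$
Since $\mathbf EU_1^2=\infty$, we get $\Sigma_n\to\infty$ a.s. We can therefore choose integers $j_n\le n$, $j_n\to\infty$, such that $k_n=n/j_n$ tends to infinity so slowly that $\Sigma_n/k_n\to\infty$ in probability.

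The partitioning estimate with $j_n$ equal cells is weakly $(2,\Phi)$-consistent (Györfi et al. (2002), Theorem 4.2). Let $N_i$ be the number of design points in the cell of $X_i$. Then $\mathbf EN_i\le2k_n$, so $\mathbf P\{N_i\le4k_n\}\ge1/2$. The responses are nonnegative, whence
$$\int\hat m_n^2\,d\mu\ge\frac1{j_n}\sum_{i=1}^n\frac{\hat U_{n,i}^2}{N_i^2}\ge\frac1{16k_n}\cdot\frac1n\sum_{i=1}^n\hat U_{n,i}^2I_{[N_i\le4k_n]}.$$
The $N_i$ are independent of the responses. By Lemma 6 (b), applied conditionally on the responses, the right-hand side is at least $\Sigma_n/(64k_n)$ with probability at least $1/4$. As $m$ is a finite constant, the assertion follows. $\square$

### 5.4 Proof of Theorem 3

(a) Let $N=n-1$ and $u=NH(t)$. By (11), Lemma 1 and (10),
$$\begin{aligned}\mathbf E\sum_{i=1}^n\delta_iD_n(Z_i)^2&\le c\int\Big(N\int_0^{H(t)}\max\{1,(Nv)^{-1/2}\}\,dv\Big)\frac{d\Lambda(t)}{1+u}\\&\le c\int_0^{T_F}\frac{u+2\sqrt u}{1+u}\,d\Lambda(t)\le2c\,\Lambda(T_F).\end{aligned}$$

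(b) The data $(X_i,Z_i,\delta_i)_{i\le n}$ have the same law under $\hat P_n$ and $P_n$. Given the data, the logarithms of the nonzero weights are, respectively,
$$\zeta_i+\Lambda(Z_i)+D_n(Z_i)\quad\text{and}\quad\zeta_i+\Lambda(Z_i). \tag{20}$$
So both divergences equal $\mathbf E\sum_i\delta_iD_n(Z_i)^2/(2\sigma^2)$, and (a) applies.

(c) We need a quantitative form of the classical contiguity of location shifts (Hájek and Šidák (1967)). Put $g_h=g(\cdot-h)$ and $E_h=\{g_h>2g\}$. Then $\|g_h-g\|_2\le|h|\,\|g'\|_2$, and $(g_h-g)/h\to-g'$ in $L_2$ as $h\to0$. Also $I_{E_h}\to0$ pointwise on $\{g>0\}$, and $g'=0$ a.e. on $\{g=0\}$. Hence
$$\int_{E_h}g_h^2\le4\int_{E_h}(g_h-g)^2\le h^2\omega(|h|)$$
for a nondecreasing function $\omega$ with $\omega(0+)=0$. On the complement, with $0/0=0$,
$$\int_{E_h^c}\frac{g_h^4}{g^2}=\int_{E_h^c}\frac{(g_h^2-g^2)^2}{g^2}+1-\int_{E_h}(2g_h^2-g^2)\le1+9h^2\|g'\|_2^2.$$
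Separating the event that $\zeta_i+h_i\in E_{h_i}$ for some $i$, and using the Cauchy–Schwarz inequality on its complement, we get for any finite vector $(h_i)$ and any Borel set $B$
$$\mathbf P\{(\zeta_i+h_i)_i\in B\}\le\omega\big(\max_i|h_i|\big)\sum_ih_i^2+\mathbf P\{(\zeta_i)_i\in B\}^{1/2}\exp\Big(5\|g'\|_2^2\sum_ih_i^2\Big).$$
Apply this to (20) conditionally on the data, and use Jensen's inequality. For all $K,\epsilon>0$,
$$\begin{aligned}\hat P_n(A_n)\le{}&K\omega(\epsilon)+P_n(A_n)^{1/2}e^{5\|g'\|_2^2K}\\&+\mathbf P\Big\{\sum_i\delta_iD_n(Z_i)^2>K\Big\}+\mathbf P\Big\{\max_i\delta_i|D_n(Z_i)|>\epsilon\Big\}.\end{aligned}$$
The third term is at most $c\Lambda(T_F)/K$ by (a). The fourth tends to zero by Lemma 2 (b), (15) and (4). If $P_n(A_n)\to0$, let first $n\to\infty$, then $\epsilon\to0$, then $K\to\infty$. This gives $\hat P_n(A_n)\to0$. The converse follows by reversing the signs of the shifts. $\square$

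Corollary 2 is immediate from (c). For boundedness in probability, recall that finite random variables $\xi_n\ge0$ have this property if and only if $\mathbf P\{\xi_n>K_n\}\to0$ for every sequence $K_n\to\infty$.

### 5.5 Proof of Theorem 4

Start with any strongly universally consistent estimate; see Györfi et al. (2002), Chapter 10. In each part we replace it by zero on an event which, for every i.i.d. sequence of responses $Y'_i$, almost surely occurs for only finitely many $n$. The modified estimate is then still strongly universally consistent.

In the present model put $\gamma=G(1)=1/e$ and $\gamma_n=n^{-1}\sum_i\delta_i$. If $\gamma_n>0$, the product defining $G_n(1)$ telescopes to $\gamma_n$. So $\hat U_{n,i}=\delta_i/\gamma_n$.

(a) Use the event that there is a nonzero response and that the first one, $y$, satisfies $0<|y-e|\le n^{-1/4}$. For an i.i.d. sequence $y$ does not change with $n$, so the event occurs finitely often. For the transformed data $y=1/\gamma_n$. This number is rational, and $|1/\gamma_n-e|=o(n^{-1/4})$ a.s. So the event occurs for all large $n$.

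(b) Put $\chi(y)=\log y-1-\mathbf E\zeta$ for $y>0$ and $\chi(y)=0$ otherwise. Let $\tau_0=\gamma\operatorname{Var}\zeta$ and $\tau=\gamma(1-\gamma)$. For $n\geq3$ use the event
$$\frac1n\sum_{i=1}^n\chi(Y_i')^2\le\tau_0+\frac\tau3,\qquad\sqrt{2\Big(\tau_0+\frac{2\tau}3\Big)\frac{\log\log n}n}<\Big|\frac1n\sum_{i=1}^n\chi(Y_i')\Big|<n^{-1/4}.$$
Consider i.i.d. responses. If $\mathbf E\chi(Y_1')^2>\tau_0+\tau/3$, the first inequality eventually fails. Otherwise, if $\mathbf E\chi(Y'_1)\ne0$, the last one eventually fails. In the remaining case the middle one eventually fails, by the law of the iterated logarithm.

For the responses $Y_i'=\hat U_{n,i}e^{\zeta_i}$ we have $\chi(Y_i')=\delta_i(\zeta_i-\mathbf E\zeta+\log(\gamma/\gamma_n))$. The mean of the squares tends to $\tau_0$ a.s., and
$$\frac1n\sum_{i=1}^n\chi(Y_i')=\frac1n\sum_{i=1}^n\big(\delta_i(\zeta_i-\mathbf E\zeta)-(\delta_i-\gamma)\big)+O\big((\gamma_n-\gamma)^2\big).$$
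The summands on the right are i.i.d. with mean zero and variance $\tau_0+\tau$. By the law of the iterated logarithm, the event almost surely occurs infinitely often. $\square$

## A Some results from probability theory

The first lemma is the variance formula for the Nelson–Aalen martingale, applied to the censoring times; see Fleming and Harrington (1991), Chapters 2 and 3.

**Lemma 4** *If $Y$ and $C$ are independent, $G$ is continuous, $0\le a\le b$ and $G(b)>0$, then*
$$\mathbf E\Big(\Lambda_n(a,b]-\int_a^bI_{[R_n(t)>0]}\,d\Lambda(t)\Big)^2=\int_a^b\mathbf E\Big\{\frac{I_{[R_n(t)>0]}}{R_n(t)}\Big\}d\Lambda(t).$$

The next lemma follows by evaluating $\mathbf E\{1/(B+1)\}$ and $\mathbf E\{1/((B+1)(B+2))\}$ with the binomial theorem.

**Lemma 5** *If $B$ is binomial with parameters $k\ge0$ and $h>0$, then*
$$\mathbf E\frac1{1+B}\le\frac1{(k+1)h},\qquad\mathbf E\frac1{(1+B)^2}\le\frac2{(k+1)^2h^2}.$$

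Part (a) of the last lemma is the Paley–Zygmund inequality combined with $\mathbf E\Gamma^4\le3S^4$. Part (b) follows from $\mathbf E\xi\le\theta M/2+M\,\mathbf P\{\xi\ge\theta M/2\}$.

**Lemma 6** *(a) Let $\Gamma=\sum_k\varepsilon_ka_k$, with independent symmetric signs $\varepsilon_k$ and $S^2=\sum_ka_k^2<\infty$. Then $\mathbf P\{|\Gamma|\ge S/2\}\ge3/16$.*

*(b) If $0<\theta\le1$, $0\le\xi\le M$ and $\mathbf E\xi\ge\theta M$, then $\mathbf P\{\xi\ge\theta M/2\}\ge\theta/2$.*
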